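# Sizing the Modality Gap in Multimodal Contrastive Learning: From the Center Pair to the Full Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning (MCL) leaves an angle between the centers of its two modalities, called the modality gap. Yi, Douady and Chen (2025) studied two von Mises–Fisher clouds in hyperplanes held at least $\phi_{\min}>0$ apart. They proved that the loss term of one pair, the two centers, is minimized at gap $\phi_{\min}$. This leaves two questions: (1) What minimizes the full loss? (2) Can a gap arise when no angle is imposed? For equal concentrations of at least the order of the dimension, we determine all global minimizers of the full loss over subspaces, centers and pairings, at every temperature. The minimizer is unique up to isometry. In high dimension $d$, with temperature $\tau$ and limiting mean length $r$, its gap satisfies
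$$\cos\Delta_\theta=\min\Big\{1,\ \frac{\tau}{r^2}+\alpha\Big(\frac{1-r^2}{\tau d}\Big)\Big\}+o(1),\qquad \alpha(m)=\frac{2m}{1+\sqrt{1+4m^2}}.$$
Thus the loss itself opens a gap at every fixed $\tau<r^2$. When an angle $\phi_{\min}$ is imposed, the gap equals it only in one of three phases. We also treat arbitrary principal angles and unequal concentrations.

## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) are trained to bring paired images and texts together. Their representations nevertheless occupy two separate cones (Liang et al., 2022). For unimodal learning, the analysis of optimal representations explains the tendency towards alignment and uniformity (Wang & Isola, 2020). It is natural to seek an explanation of the modality gap in the same way.

Yi et al. (2025) model each modality by a von Mises–Fisher (vMF) distribution in its own hyperplane. Their main result, Theorem 3, says that the optimal gap is the smallest permitted angle $\phi_{\min}$ between the hyperplanes. It has three restrictions. It minimizes only the loss term of the center pair, whose weight in the loss tends to zero. Its gap is positive because $\phi_{\min}>0$ is assumed. Finally, it covers only subspaces with one nonzero principal angle. (Appendix A.1 discusses other related work.)

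We keep the vMF model and remove all three restrictions. The answer changes: **the full loss has a preferred angle of its own**. Our contributions are as follows.

- We find the exact global minimizers of the full loss, for subspaces of any codimension and arbitrary pairings (Theorem 1).
- We compute the preferred angle and the critical temperature at which it becomes positive (Theorem 2).
- We determine when the gap equals $\phi_{\min}$. Otherwise it is larger, or it closes although the hyperplanes stay apart (Theorem 3 and Corollary 1).
- For prescribed subspaces, we identify which principal angle becomes the gap (Theorem 4). We also show that the gap opens for unequal concentrations (Theorem 5).

## 2 Preliminary

Fix integers $6\le d<h$ and a temperature $\tau>0$, and write $\beta=1/\tau$. On the unit sphere of a subspace, $\mathrm{vMF}(c,\kappa)$ is the law with density proportional to $e^{\kappa c\cdot z}$. We write $P_A$ for the orthogonal projection onto a subspace $\mathbb A$.

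**Definition 1 (Configuration).** Fix $\kappa_x,\kappa_y>0$. A configuration consists of:

- two $d$-dimensional subspaces $\mathbb A,\mathbb B\subset\mathbb R^h$;
- unit vectors $c_x\in\mathbb A$ and $c_y\in\mathbb B$ with $c_x\cdot c_y\ge0$;
- a *pairing*, which is any joint law of $(x,y)$ with $x\sim\mathrm{vMF}(c_x,\kappa_x)$ in $\mathbb A$ and $y\sim\mathrm{vMF}(c_y,\kappa_y)$ in $\mathbb B$.

Its modality gap is $\Delta_\theta=\arccos(c_x\cdot c_y)$.

Let $\gamma_1\le\dots\le\gamma_d$ be the principal angles between $\mathbb A$ and $\mathbb B$, and let $\mathbb C=\mathbb A\cap\mathbb B$. Yi et al. take $d=h-1$, $\gamma_d\ge\phi_{\min}>0$ and $c_x\cdot c_y>0$.

**Definition 2 (Full Loss).** With $(x',y')$ an independent copy of $(x,y)$,
$$\mathcal L=-2\beta\,\mathbb E[x\cdot y]+\mathbb E_x\log\mathbb E_{y'}e^{\beta x\cdot y'}+\mathbb E_y\log\mathbb E_{x'}e^{\beta x'\cdot y}.$$

This is the almost sure limit of $\mathcal L_{\rm MCL}-2\log N$, where $\mathcal L_{\rm MCL}$ is the symmetric contrastive loss of $N$ independent pairs (Yi et al., 2025, Theorem S1). Minimizers exist in all the problems below, by compactness.

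**Special functions.** Let $\nu=d/2-1$, let $I_\nu$ be the modified Bessel function, and put
$$G(m)=\log\big(\Gamma(\nu+1)(2/m)^\nu I_\nu(m)\big),\qquad A=G'=I_{\nu+1}/I_\nu .$$
The log-moment generating function of the uniform law on $\mathbb S^{d-1}$ is $G(\|\theta\|)$. The mean of $\mathrm{vMF}(c,\kappa)$ is $\rho c$, where $\rho=A(\kappa)$. The high-dimensional counterparts are
$$\alpha(m)=\frac{2m}{1+\sqrt{1+4m^2}},\qquad g(z)=\int_0^{\sqrt z}\alpha(m)\,dm .$$
The inverse of $\alpha$ is $r\mapsto r/(1-r^2)$. Since $g'(z)=1/(1+\sqrt{1+4z})$, the function $g$ is strictly increasing and strictly concave.

Except in Section 3.5, we take $\kappa_x=\kappa_y=\kappa$.

## 3 Full-Loss Convergence and the Modality Gap

### 3.1 Convergence With Freely Placed Subspaces

We first describe the shape that will turn out to be optimal.

**Definition 3 (Hinged Configuration).** A configuration is *hinged* if:

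- **(A1)** There is a $(d-1)$-dimensional subspace $\mathbb D\subset\mathbb A\cap\mathbb B$ with $c_x,c_y\perp\mathbb D$.
- **(A2)** Almost surely, $P_Dx=P_Dy$ and $x\cdot c_x=y\cdot c_y$.

Up to isometry, a hinged configuration is determined by its gap.

**Definition 4 (Preferred Angle).** Let $t=x\cdot c_x$ and $R=\sqrt{1-t^2}$. The density of $t$ is proportional to $e^{\kappa t}(1-t^2)^{(d-3)/2}$. Put
$$m_s=\sqrt{(\kappa+\beta st)^2+\beta^2R^2},\qquad \mathcal F(s)=\mathbb E\,G(m_s)-G(\kappa)-\beta\,\mathbb E[st^2+R^2].$$
The function $\mathcal F$ is strictly convex, because $G(\|\theta\|)$ is. Let $s^*$ be its minimizer on $[0,1]$, and let $\phi^*=\arccos s^*$.

**Theorem 1.** *For each $k_0>0$ there is $d_0$ with the following property. For all $d\ge d_0$, $\kappa\ge k_0d$ and $\tau>0$, every configuration satisfies*
$$\mathcal L\ge2\mathcal F(s^*).$$
*Equality holds if and only if the configuration satisfies (A1), (A2) and*

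- **(A3)** $\Delta_\theta=\phi^*$.

*For $k_0=9/4$ one may take $d_0=6$.*

Appendix B.1 contains the proof. It also gives an explicit sufficient condition, which holds for all $\kappa\ge d$ at the CLIP-sized values $d=511$ and $\tau=0.01$.

> **Convergence 1:** The full loss merges the two subspaces in every direction except the center direction, where it selects the angle $\phi^*$.

### 3.2 The Size of the Gap

**Theorem 2.** *Let $d\to\infty$ with $\kappa/d\to k\in(0,\infty)$, so that $\rho\to r=\alpha(k)$. Uniformly in $\tau>0$,*
$$\cos\phi^*=\min\Big\{1,\ \frac{\tau}{r^2}+\alpha\Big(\frac{1-r^2}{\tau d}\Big)\Big\}+o(1).$$
*For fixed $\tau<r^2$, we have $\phi^*\to\arccos(\tau/r^2)>0$. For fixed $\tau>r^2$, we have $\phi^*=0$ for all large $d$.*

Appendix B.2 contains the proof. The intuition is as follows. In a hinged configuration, the center coordinates contribute $\beta\cos(\Delta_\theta)\,tt'$ to each logit. This term helps to identify the correct partner. It also favors the negatives that lie closest to their own center, for nearly every query. At low temperature the second effect is stronger, and opening the hinge reduces it.

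> **Convergence 2:** In high dimension, a gap opens at the global optimum below the critical temperature $r^2$, with no lower bound imposed on any angle.

### 3.3 Convergence Under an Angle Constraint

We now restore the constraint of Yi et al. The next theorem covers every fixed temperature.

**Theorem 3.** *Fix $\phi_{\min}\in[0,\pi/2)$. Let $d\to\infty$ with $\kappa/d\to k\in(0,\infty)$ and $\tau d\to\infty$. For all large $d$, the minimizers of $\mathcal L$ subject to $\gamma_d\ge\phi_{\min}$ are exactly the configurations that satisfy (A1), (A2) and*

- **(A4)** $\Delta_\theta=\max\{\phi^*,\phi_{\min}\}$.

Appendix B.3 contains the proof. The orthogonality $c_x,c_y\perp\mathbb C$ found by Yi et al. therefore holds for the full loss in this regime. Their value of the gap holds exactly when $\phi_{\min}\ge\phi^*$.

### 3.4 Convergence Under Prescribed Principal Angles

In practice $1/\tau$ is comparable to $d$. The *proportional regime* is the limit $d\to\infty$ with $\kappa/d\to k$ and $\beta/d\to b$, where $k,b\in(0,\infty)$. With $r=\alpha(k)$ and $\zeta\in[0,1]$, define the strictly convex function
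$$f_\zeta(s)=-br^2s+g\big((k+brs)^2+b^2(1-r^2)\zeta\big).$$

**Theorem 4.** *In the proportional regime, fix subspaces $\mathbb A,\mathbb B$ for each $d$. Suppose that the sets $\{\cos\gamma_j\}$ converge in Hausdorff distance to a compact set $\mathcal S$, and that $\frac1d\sum_j\cos^2\gamma_j\to\zeta$. Then any minimizers of $\mathcal L$ over centers and pairings satisfy:*

- **(A5)** $\|P_Bc_x-\cos(\Delta_\theta)c_y\|+\|P_Ac_y-\cos(\Delta_\theta)c_x\|\to0$.
- **(A6)** *Every limit point of $\cos\Delta_\theta$ lies in $\mathcal S$ and minimizes $f_\zeta$ over $\mathcal S$.*

So the gap is asymptotically a principal angle, but it need not be the smallest or the largest one. If $\mathbb A=\mathbb B$, the gap tends to zero.

For hyperplanes, put
$$\phi_\infty=\arccos\alpha\big(b(1-r^2)\big),\qquad \phi_c=\arccos\min\{s\in[0,1]:f_1(s)\le f_1(1)\}.$$

**Corollary 1.** *We have $0<\phi_\infty<\phi_c\le\pi/2$, and $\phi_c\to0$ as $b\to\infty$ with $k$ fixed. In the proportional regime with $h=d+1$, the minimizers of $\mathcal L$ subject to $\gamma_d\ge\phi_{\min}$ satisfy*
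$$\Delta_\theta\to\begin{cases}\phi_\infty,&0\le\phi_{\min}\le\phi_\infty,\\ \phi_{\min},&\phi_\infty\le\phi_{\min}<\phi_c,\\ 0,&\phi_c<\phi_{\min}<\pi/2.\end{cases}$$

Appendix B.4 contains both proofs.

> **Convergence 3:** The gap follows the imposed angle only in a middle range. A smaller imposed angle has no effect. A larger one drives both centers into the shared space and closes the gap.

### 3.5 Convergence With Unequal Concentrations

Let $\kappa_x/d\to k_x$, $\kappa_y/d\to k_y$ and $\beta/d\to b$, with all three limits in $(0,\infty)$. Put $r_x=\alpha(k_x)$, $r_y=\alpha(k_y)$ and
$$f_{xy}(s)=-2br_xr_ys+g\big((k_y+br_xs)^2+b^2(1-r_x^2)\big)+g\big((k_x+br_ys)^2+b^2(1-r_y^2)\big).$$

**Theorem 5.** *The function $f_{xy}$ has a unique minimizer $s_{xy}$, and $0<s_{xy}<1$. Let $h=d+1$ and $0\le\phi_{\min}\le\arccos s_{xy}$. Then the minimizers of $\mathcal L$ subject to $\gamma_d\ge\phi_{\min}$ satisfy (A5), and $\cos\Delta_\theta\to s_{xy}$.*

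Appendix B.5 contains the proof.

## 4 Full-Loss Convergence and Modality Alignment

Yi et al. justify projection onto the shared space under an extra hypothesis, Intra-Modal Isometry: $x_i\cdot x_j=y_i\cdot y_j$ for all $i,j$. For the full loss, this hypothesis follows from optimality.

**Corollary 2.** *Draw $N$ independent pairs from a minimizer in Theorem 1 or Theorem 3. Almost surely they satisfy Intra-Modal Isometry. After projection onto $\mathbb D$ and normalization, each sample has its own partner as its unique nearest neighbor in the other modality.*

*Proof.* By (A1), $x_i\cdot x_j=(x_i\cdot c_x)(x_j\cdot c_x)+P_Dx_i\cdot P_Dx_j$. By (A2), this equals $y_i\cdot y_j$. The normalized projections of $x_i$ and $y_i$ coincide. For different $i$ they are independent and uniform on the sphere of $\mathbb D$, hence almost surely distinct. ∎

## 5 Conclusion

In the cone-and-subspace model, a positive angle between the subspaces need not be assumed. The full contrastive loss creates one, and temperature, concentration and dimension determine its size. An imposed angle sets the gap only in an intermediate phase. Extending these results to anisotropic distributions and noisy pairs remains open.

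## Appendix A: Further Discussion

### A.1 Related Work

**Optimal representations.** The model, the closed form of the vMF partition function and the hinge geometry come from Yi et al. (2025). Schrodi et al. (2025) give a numerical example in which imperfect pairs produce a gap at the optimum. Bangachev et al. (2025) prove linear separation of the modalities for a class of zero-loss configurations with trainable temperature. Cai et al. (2026) identify a cross-modal divergence term that can sustain a gap for heterogeneous modalities. To our knowledge, the minimizers of the full loss under the subspace constraint had not been determined.

**Temperature and hubness.** Liang et al. (2022) and Mager et al. (2026) find experimentally that low temperature favors a gap. They attribute this to mismatched pairs and to approximation error, respectively. Chowers et al. (2026) obtain a gap from gradient dynamics, and argue that dimension collapse is neither necessary nor sufficient. The idea that narrowing the gap creates hubs appears in Sato et al. (2026) and in arXiv:2612.33336, which relates hubs to the angle between the cone axes. The intuition after Theorem 2 is of that kind. Our contribution is the proof of global optimality and the resulting angle.

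### A.2 Limitations

The concentration and the dimension are constraints, and we do not explain how training produces them. The exact results need equal concentrations with $\kappa\ge k_0d$. Theorems 4 and 5 are asymptotic. All results concern global minimizers with a freely chosen pairing, and none concerns training dynamics.

### A.3 Connection With the Center-Pair Theorem

We do not contradict Theorem 3 of Yi et al. as a statement about the center term. They extend its conclusion to the other pairs through their Theorem 4, whose proof replaces $x_i\cdot c_y$ by $x_i\cdot c_x$. When $c_x,c_y\perp\mathbb C$, the correct relation is $x_i\cdot c_y=\cos(\Delta_\theta)\,x_i\cdot c_x$. The omitted factor produces the force that opens the gap.

## Appendix B: Proofs

We first fix notation. Let $n=d-1$, let $e$ be the first coordinate vector, and put $H(m)=A(m)/m$. A *contraction* is a matrix of operator norm at most one. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_*$ for the nuclear norm.

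**Coordinates.** Choose orthonormal bases of $\mathbb A$ and $\mathbb B$ that begin with $c_x$ and $c_y$. Let $u,v$ be the coordinates of $x,y$. Then $x\cdot y=u^\top Sv$, where
$$S=\begin{pmatrix}w&p^\top\\p'&T\end{pmatrix},\qquad w=\cos\Delta_\theta\ge0 .$$
The matrix $S$ is a contraction with singular values $s_j=\cos\gamma_j$. By a singular value decomposition of $T$, we choose the bases so that $T\succeq0$. Condition (A5) reads $\|p\|+\|p'\|\to0$.

Write $u=(t,R\xi)$, where $\xi$ is uniform on $\mathbb S^{n-1}$ and independent of $t$. The covariance of $u$ is the Hessian of $G(\|\theta\|)$ at $\kappa e$, namely
$$\Sigma=\operatorname{diag}(\sigma_1,\sigma_2I_n),\qquad \sigma_1=A'(\kappa),\qquad\sigma_2=H(\kappa).$$
Put $\varepsilon=\sigma_1/\sigma_2$. Lemma 1 shows that $0<\varepsilon<1$.

**The loss.** The vMF moment generating function gives
$$\mathcal L=\Phi(S)+\Phi(S^\top)-2\beta\,\mathbb E[u^\top Sv],\qquad \Phi(S)=\mathbb E\,G(\|\kappa e+\beta S^\top u\|)-G(\kappa).\tag{1}$$
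As in the covariance bound for couplings (Gelbrich, 1990), the Cauchy–Schwarz inequality shows that
$$\Omega=\Sigma^{-1/2}\operatorname{Cov}(u,v)\,\Sigma^{-1/2}=\begin{pmatrix}\omega&a^\top\\a'&\Theta\end{pmatrix}$$
is a contraction. In terms of its blocks,
$$\mathbb E[u^\top Sv]=\rho^2w+\langle\Sigma^{1/2}S\Sigma^{1/2},\Omega\rangle=\rho^2w+\sigma_2\big(\varepsilon w\omega+\sqrt\varepsilon\,(p\cdot a+p'\cdot a')+\langle T,\Theta\rangle\big).\tag{2}$$

Let $S_s=\operatorname{diag}(s,I_n)$. The hinged configurations are those with $S=S_w$ and $u=v$. They exist for every $w\in[0,1]$ because $h>d$. Since $u$ and $v$ have the same law,
$$S=S_w\quad\Longrightarrow\quad\mathcal L=2\mathcal F(w)+\beta\,\mathbb E[(u-v)^\top S_w(u-v)].\tag{3}$$

**Three scalars.** For $s\in[0,1]$, put $H_s=H(m_s)$ and $M_s=(\kappa+\beta st)H_s$. The gradient of $G(\|\theta\|)$ at $\kappa e+\beta S_su$ is $(M_s,\beta H_sR\xi)$. Define
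$$\mu_s=\frac{\mathbb E[tM_s]-\rho^2}{\sigma_1},\qquad q_s=\frac{\beta\,\mathbb E[H_sR^2]}{\mathbb E R^2},\qquad \chi_s=\sqrt{n-1}\;\frac{\mathbb E[H_sR|t|]}{\mathbb E[H_sR^2]} .$$
Here $\mathbb ER^2=n\sigma_2$, and $\mathcal F'(s)=\beta\sigma_1(\mu_s-1)$. Lemma 2(a) gives $s^*>0$. Hence
$$\mu_s\le1\ \text{ for }s\le s^*,\qquad \mu_{s^*}=1\ \text{ if }s^*<1.\tag{4}$$

### B.1 Details of Theorem 1

#### B.1.1 Proof of Theorem 1

We combine Theorem S1 below with Theorem 3, whose proof does not use Theorem 1.

**Step 1: the explicit range.** Let $d\ge6$ and $\kappa\ge9d/4$. Lemma 1 gives $\rho>\alpha(20/9)=4/5$, and hence $\varepsilon<1/4$. Also $(\kappa-\frac12)/(d+2)\ge13/8>\sqrt2$, and $\alpha(\sqrt2)=1/\sqrt2$. So Lemma 2(c) gives $\chi_s\ge\frac12\sqrt{d-2}\ge1$. Condition (5) of Theorem S1 therefore holds at every temperature.

**Step 2: general $k_0$.** Suppose the claim fails along a sequence with $d\to\infty$. By Step 1, we may pass to a subsequence with $\kappa/d\to k\in[k_0,9/4]$ and $\beta/d\to b\in[0,\infty]$.

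If $b=0$, Theorem 3 with $\phi_{\min}=0$ gives a contradiction. If $b>0$, Lemma 2 shows that $q_{s^*}$ stays away from zero and that $\chi_{s^*}\to\infty$. Then (5) holds for large $d$, which is again a contradiction. ∎

#### B.1.2 Auxiliary Theorem Part 1

**Theorem S1.** *Write $q,\chi,\mu$ for the three scalars at $s=s^*$. The conclusion of Theorem 1 holds whenever*
$$1-q+q\chi>2\sqrt\varepsilon .\tag{5}$$

*Proof.* **Step 1: the partition terms.** The function $(z_1,z_2)\mapsto G(\sqrt{z_1^2+z_2^2})$ is convex. Take its tangent plane at $(\kappa+\beta st,\beta R)$, and evaluate at
$$z_1=\kappa+\beta(wt+R\,p'\cdot\xi),\qquad z_2=\beta\|tp+RT^\top\xi\| .$$
Taking expectations gives
$$\frac{\Phi(S)-\Phi(S_s)}{\beta}\ge\mathbb E[tM_s](w-s)+\mathbb E\big[\beta H_sR\,(\|tp+RT^\top\xi\|-R)\big].$$
Apply Lemma 3 conditionally on $t$, with the contraction $[a,\Theta^\top]$. With $\delta=n-\langle T,\Theta\rangle$, we obtain
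$$\frac{\Phi(S)-\Phi(S_s)}{\beta}\ge(\rho^2+\mu\sigma_1)(w-s)+q\sigma_2\big(\chi|p\cdot a|-\delta\big).$$
The same bound holds for $S^\top$, with $p'\cdot a'$ in place of $p\cdot a$.

**Step 2: the lower bound.** Put $Z=|p\cdot a|+|p'\cdot a'|$. Combining Step 1 with (1), (2) and $w\omega\le w$ gives
$$\frac{\mathcal L-2\mathcal F(s)}{\beta\sigma_2}\ge2\varepsilon(1-\mu)(s-w)+2(1-q)\delta+(q\chi-2\sqrt\varepsilon)Z .$$
The first term is nonnegative by (4).

Two contractions with $n$ rows have inner product at most $n$. Applying this to $[p,T^\top]$ and $[\pm a,\Theta^\top]$ gives $|p\cdot a|\le\delta$. Likewise $|p'\cdot a'|\le\delta$, so $0\le Z\le2\delta$. Consequently
$$\frac{\mathcal L-2\mathcal F(s)}{\beta\sigma_2}\ge2\delta\,\min\{1-q,\ 1-q+q\chi-2\sqrt\varepsilon\}.$$
The minimum is positive by Lemma 2(b) and (5).

**Step 3: equality.** Equality forces $\delta=0$. Since $\langle T,\Theta\rangle\le\operatorname{tr}T$, this gives $T=I_n$. Then $p=p'=0$, because $S$ is a contraction. Now (3) forces $w=s^*>0$ and $u=v$. The converse also follows from (3). ∎

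**Example.** Let $d=511$, $\beta=100$ and $\kappa\ge d$. Lemmas 1 and 2 give $\chi>8.8$. For $\kappa\le1.4d$, they give $q>0.075$ and $\varepsilon<0.62$. For $1.4d\le\kappa\le2.25d$, they give $q>0.056$ and $\varepsilon<0.42$. Condition (5) holds in both ranges, and Step 1 of B.1.1 covers larger $\kappa$.

#### B.1.3 Technical Lemmas Part 1

The first lemma collects facts about Bessel functions. The bounds in (b) are of the type proved by Amos (1974).

**Lemma 1.** *For $m>0$:*

*(a) $H$ is strictly decreasing, $H\le1/d$, and $\log H$ is 1-Lipschitz.*

*(b) $0<A'<H$ and $\alpha(m/d)\le A(m)\le\alpha(m/(d-1))$. In particular, $H(m)\ge1/(d+m)$.*

*(c) As $d\to\infty$, $A(dm)\to\alpha(m)$ and $dA'(dm)\to\alpha'(m)$, locally uniformly on $(0,\infty)$.*

*(d) $\varepsilon\le(1-\rho)/\rho$.*

*Proof.* (a) The product formula for Bessel functions (Olver et al., 2010, §10.21) gives
$$H(m)=\sum_i\frac{2}{m^2+j_i^2},$$
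where $j_i>1$ are the positive zeros of $J_\nu$. Each term decreases and has logarithmic derivative at most one in absolute value. The power series of $I_\nu$ gives $H(0)=1/d$.

(b) $A'$ is a variance, and $A'=H+mH'<H$. The Bessel equation gives $1-A^2=A'+(d-1)H$. Therefore $m/d<A/(1-A^2)<m/(d-1)$.

(c) The first limit follows from (b). The functions $z\mapsto A(d\sqrt z)/\sqrt z=dH(d\sqrt z)$ are convex by the series in (a), and their limit is smooth. Their derivatives therefore converge locally uniformly.

(d) Multiply the density of $t$ by $(1-t)(t-\rho)$, differentiate, and integrate over $[-1,1]$. This gives
$$1-\rho=\kappa\sigma_1+(d-3)\operatorname{Cov}\Big(t,\frac t{1+t}\Big)\ge\kappa\sigma_1=\rho\varepsilon .\qquad∎$$

**Lemma 2.** *For $s\in[0,1]$:*

*(a) $-\beta^2/(2\kappa^2\sigma_1)\le\mu_0\le0$. In particular, $s^*>0$.*

*(b) $\beta/(d+\kappa+\beta)\le q_s\le\beta/d$, and $q_{s^*}<1$.*

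*(c) If $\kappa\ge1$, then*
$$\chi_s\ge\frac{\sqrt{d-2}}{2}\,\frac{a_0}{\sqrt{1-a_0^2}},\qquad a_0=\alpha\Big(\frac{\kappa-1/2}{d+2}\Big).$$

*Proof.* (a) We have $\sigma_1\mu_0=\mathbb E[t(M_0-\rho)]$. The function $M_0-\rho=\kappa(H(m_0)-H(\kappa))$ is even in $t$ and nonpositive. The density of $t$ is larger at $|t|$ than at $-|t|$, so $\mu_0\le0$. Since $H(m_0)\ge\rho/m_0$, we also have $|M_0-\rho|\le(m_0-\kappa)/\kappa\le\beta^2/(2\kappa^2)$.

(b) The first two bounds follow from Lemma 1 and $m_s\le\kappa+\beta$.

Suppose $s=s^*<1$, so that $\mathbb E[tM_s]=\mathbb Et^2$. By Cauchy–Schwarz, $tM_s+\beta H_sR^2\le A(m_s)<1$. Taking expectations gives $q_s<1$.

Suppose instead $s^*=1$. Weighting the law of $t$ by $R^2$ gives the corresponding law in dimension $d+2$. Since $H_1$ decreases in $t$, removing the factor $e^{\kappa t}$ from that law increases the mean of $H_1$. So, with $U$ uniform on $\mathbb S^{d+1}$,
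$$q_1<\beta\,\mathbb E\|\kappa e+\beta U\|^{-1}\le\beta\big(\mathbb E\|\kappa e+\beta U\|^{-d}\big)^{1/d}=\frac{\beta}{\max\{\kappa,\beta\}}\le1 .$$
The equality is Newton's shell theorem in $\mathbb R^{d+2}$.

(c) Let $\tilde{\mathbb E}$ refer to the density proportional to $\psi(t)=H_s(t)e^{\kappa t}(1-t^2)^{(d-1)/2}$. Then $\chi_s=\sqrt{d-2}\,\tilde{\mathbb E}[|t|/R]$.

For $t\ge0$, we have $m_s(t)^2-m_s(-t)^2=4\kappa\beta st$. The triangle inequality gives $m_s(t)+m_s(-t)\ge2\beta\sqrt{s^2t^2+R^2}\ge2\beta s$. Thus $0\le m_s(t)-m_s(-t)\le2\kappa t$. Lemma 1(a) now gives $\psi(-t)\le\psi(t)$, so the event $\{t>0\}$ has probability at least $1/2$.

Because $A$ increases, $0\le-(\log H)'(m)\le1/m$. For $t\ge0$, we have $\partial_tm_s\le\kappa\beta s/m_s$ and $m_s^2\ge\kappa^2+\beta^2s^2$. Hence $\partial_t\log H_s\ge-1/2$. The ratio of $\psi$ to $e^{(\kappa-1/2)t}(1-t^2)^{(d-1)/2}$ is therefore nondecreasing on $[0,1)$.

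It follows that $\tilde{\mathbb E}[t\mid t>0]$ is at least the mean length of a vMF law with concentration $\kappa-\frac12$ in dimension $d+2$. By Lemma 1(b), this is at least $a_0$. Now apply Jensen's inequality to $t/\sqrt{1-t^2}$, which is convex and increasing on $[0,1)$. ∎

The next lemma controls the off-diagonal blocks of $S$. It is homogeneous in $(z,T)$, which is why it remains useful at arbitrarily low temperature.

**Lemma 3.** *Let $n\ge5$, $z\in\mathbb R^n$ and $T\in\mathbb R^{n\times n}$. For every contraction $[a,\Theta]\in\mathbb R^{n\times(n+1)}$,*
$$n\,\mathbb E\|z+T\xi\|\ge\langle T,\Theta\rangle+\sqrt{n-1}\,|z\cdot a| .$$

*Proof.* **Step 1: one dimension.** For $c\ge0$, put
$$D(c)=\frac{\mathbb E|c+\xi_1|}{\mathbb E|\xi_1|}-\sqrt{1+(n-1)c^2}.$$
The density of $\xi_1$ is $C(1-c^2)_+^{(n-3)/2}$, and $\mathbb E|\xi_1|=2C/(n-1)$. Hence
$$\frac{D''(c)}{n-1}=(1-c^2)_+^{(n-3)/2}-\big(1+(n-1)c^2\big)^{-3/2}.$$
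The logarithm of the ratio of these two terms is concave in $c^2\in[0,1)$ and vanishes at zero. So $D''$ is first nonnegative and then nonpositive.

Moreover $D(0)=D'(0)=0$. Since $\mathbb E|\xi_1|\le n^{-1/2}$, we also have $D'(\infty)=1/\mathbb E|\xi_1|-\sqrt{n-1}>0$. Therefore $D'\ge0$ and $D\ge0$.

**Step 2: averaging over directions.** Let $W=(TT^\top+(n-1)zz^\top)^{1/2}$. By Step 1 and homogeneity, every vector $\eta$ satisfies
$$\mathbb E|\eta\cdot(z+T\xi)|\ge\|W\eta\|\,\mathbb E|\xi_1|=\mathbb E|\eta\cdot W\xi| .$$
Averaging over unit vectors $\eta$ gives
$$\mathbb E\|z+T\xi\|\ge\mathbb E\|W\xi\|\ge\mathbb E[\xi^\top W\xi]=\frac{\operatorname{tr}W}{n}.$$
Finally, $\operatorname{tr}W$ is the nuclear norm of $[\sqrt{n-1}\,z,T]$. It is therefore at least the inner product of this matrix with either contraction $[\pm a,\Theta]$. ∎

### B.2 Details of Theorem 2

#### B.2.1 Proof of Theorem 2

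It suffices to consider sequences of temperatures with $\beta/d\to b\in[0,\infty]$.

**Case 1: $b=0$.** By Lemma 4, uniformly on $[0,1]$,
$$\frac{\mathcal F'(s)}{\beta^2\sigma_1r^2}=s-\frac{\tau}{r^2}+o(1).$$
So $s^*=\min\{1,\tau/r^2\}+o(1)$, while the term containing $\alpha$ tends to zero. For fixed $\tau>r^2$, we eventually have $\mathcal F'(1)<0$, and hence $s^*=1$.

**Case 2: $0<b<\infty$.** Since $\sigma_1\le1/d$, we have $t\to r$ in probability. Also $|M_s|\le1$. By Lemma 1(c),
$$\mathcal F'(s)/\beta\to r\,(\bar M(s)-r)=f_1'(s)/b .$$
Here $\bar M(s)$ is the first coordinate of $\alpha(\|\theta\|)\theta/\|\theta\|$ at $\theta=(k+brs,\,b\sqrt{1-r^2})$.

The inverse of the map $\theta\mapsto\alpha(\|\theta\|)\theta/\|\theta\|$ is $z\mapsto z/(1-\|z\|^2)$. Let $s_\infty=\alpha(b(1-r^2))$, so that $s_\infty/(1-s_\infty^2)=b(1-r^2)$. For $z=(r,s_\infty\sqrt{1-r^2})$, we have $1-\|z\|^2=(1-r^2)(1-s_\infty^2)$, and therefore
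$$\frac{z}{1-\|z\|^2}=\big(k+brs_\infty,\ b\sqrt{1-r^2}\big).$$
Thus $\bar M(s_\infty)=r$, and $s_\infty\in(0,1)$ is the minimizer of $f_1$. Strict convexity gives $s^*\to s_\infty$, while $\tau\to0$.

**Case 3: $b=\infty$.** Now $\mathcal F'(s)/\beta\to r^2\big(s/\sqrt{1-r^2+r^2s^2}-1\big)$, which is negative for $s<1$. So $s^*\to1$, as the formula requires. ∎

#### B.2.2 Technical Lemma Part 2

**Lemma 4.** *Let $\kappa/d\to k\in(0,\infty)$ and $\beta/d\to0$. Then $\varepsilon\to(1-r^2)/(1+r^2)$. Uniformly on the ball $\|\theta-\kappa e\|\le\beta$,*
$$(1-o(1))\Sigma\preceq\nabla^2_\theta G(\|\theta\|)\preceq(1+o(1))\Sigma .$$
*Uniformly in $s\in[0,1]$, we have $\mu_s=\mu_0+(1+o(1))\beta r^2s$, where $\mu_0\le0$ and $\mu_0=o(\beta)$.*

*Proof.* With $\hat\theta=\theta/\|\theta\|$, the Hessian is $A'(\|\theta\|)\hat\theta\hat\theta^\top+H(\|\theta\|)(I-\hat\theta\hat\theta^\top)$. Uniformly on the ball, $\|\theta\|/d\to k$ and $\|\hat\theta-e\|\to0$. Lemma 1(c) gives the Hessian bounds. It also gives $\varepsilon\to k\alpha'(k)/\alpha(k)=(1-r^2)/(1+r^2)$.

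It follows that $\partial_s\mathbb E[tM_s]=(1+o(1))\beta\sigma_1\mathbb Et^2$, where $\mathbb Et^2\to r^2$. Integrate in $s$. Lemma 2(a) gives $\mu_0\le0$ and $\mu_0=O(\beta^2/d)$. ∎

### B.3 Details of Theorem 3

Put $\bar s=\cos\phi_{\min}>0$, so that the constraint reads $s_d\le\bar s$. Let $s=\min\{s^*,\bar s\}$, and write $\mu=\mu_s$ and $q=q_s$. We show that $\mathcal L\ge2\mathcal F(s)$. All error terms below are independent of the configuration.

**Step 1: a second-order bound.** Put
$$V=\tfrac12(\|p\|^2+\|p'\|^2),\qquad \delta=n-\sum_{j\le n}s_j\ge0 .$$
Taylor's theorem and Lemma 4 give
$$\frac{\Phi(S)-\Phi(S_s)}{\beta}\ge(\rho^2+\mu\sigma_1)(w-s)-q\sigma_2(n-\operatorname{tr}T)+\frac\lambda2\big(\sigma_1(w-s)^2+\sigma_2\|p\|^2\big),$$
where $\lambda=(1+o(1))\beta r^2$. For the last term, we used Jensen's inequality to replace $u$ by its mean $\rho e$ in $\mathbb E\|\Sigma^{1/2}(S-S_s)^\top u\|^2$. The same bound holds for $S^\top$, with $p'$ in place of $p$.

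The sum of the singular values of a matrix product is at most the sum of the products of the ordered singular values of its factors (Horn & Johnson, 1991, §3.3). Since $\sigma_1<\sigma_2$, equation (2) gives
$$\mathbb E[u^\top Sv]\le\rho^2w+\sigma_2(n-\delta)+\sigma_1s_d .$$
Combining these bounds with (1),
$$\frac{\mathcal L-2\mathcal F(s)}{2\beta\sigma_2}\ge\varepsilon\mu(w-s)-\varepsilon(s_d-s)+\delta-q(n-\operatorname{tr}T)+\frac\lambda2\big(\varepsilon(w-s)^2+V\big).\tag{6}$$

**Step 2: removing $T$.** Let $z=\sqrt{w^2+V}$. Its square is the average of $\|Se\|^2$ and $\|S^\top e\|^2$, so $s_d\le z\le1$. Since $0\preceq T\preceq I$,
$$n-\operatorname{tr}T\le n-\|T\|_F^2=n-\sum_{j\le d}s_j^2+z^2+V\le2\delta+2(z-s_d)+V.\tag{7}$$
Put $\bar z=\min\{z,\bar s\}\ge s_d$ and $K=\sqrt{(1-2q/\lambda)/\varepsilon}$. Since $q\le\beta/d$, we have $q\to0$ and $q/\lambda\to0$. So $K$ tends to a limit greater than one.

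Substituting (7) into (6) gives
$$\frac{\mathcal L-2\mathcal F(s)}{2\beta\sigma_2}\ge(1-2q)\delta+(\varepsilon-2q)(\bar z-s_d)+\varepsilon B+\varepsilon Q(w),\tag{8}$$
where
$$B=(1-\mu)(s-\bar z)+\Big(\mu-\frac{2q}\varepsilon\Big)(z-\bar z),\qquad Q(w)=-\mu(z-w)+\frac\lambda2\big((w-s)^2+K^2(z^2-w^2)\big).$$

**Step 3: signs.** Let $d$ be large. The first two terms of (8) are nonnegative.

If $s<\bar s$, then $\mu=1$ by (4), so $B\ge0$. If $s=\bar s$, then $\bar z\le s$ and $\mu\le1$. In this case Lemma 4 gives $\mu/\lambda=\bar s+o(1)$, so $\mu>2q/\varepsilon$. Again $B\ge0$.

For fixed $z$, the function $Q$ is concave on $[0,z]$ because $K>1$. Lemma 4 gives $\mu\le(1+o(1))\lambda s<\lambda Ks$. Since $s>0$, the endpoint values satisfy
$$Q(z)=\frac\lambda2(z-s)^2\ge0,\qquad Q(0)=\frac\lambda2(s-Kz)^2+(\lambda Ks-\mu)z>0 .$$
Hence $Q(w)\ge0$, with equality only if $w=z=s$. This proves $\mathcal L\ge2\mathcal F(s)$.

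**Step 4: equality.** Equality forces $w=z=s$, and hence $V=0$. It also forces $\delta=0$ and $s_d=\bar z=s$. Then (7) gives $T=I_n$, and (3) gives $u=v$. Conversely, the hinged configuration with $w=s$ satisfies the constraint and attains the bound. ∎

### B.4 Details of Theorem 4

#### B.4.1 Proof of Theorem 4

**Step 1: reduction.** Pass to a subsequence along which $(w,\|p\|^2,\|p'\|^2)$ converges, and denote the limit by $(w,V_1,V_2)$. Put
$$\tilde g(z)=g\big(z+b^2(1-r^2)\zeta\big),\qquad \varphi(w,V)=-br^2w+\tilde g\big((k+brw)^2+b^2r^2V\big).$$
Taking the centers to be a pair of principal vectors gives $p=p'=0$. Also, $\|S\|_*$ does not depend on the centers. Theorem S2 and minimality therefore give
$$\varphi(w,V_1)+\varphi(w,V_2)\le2\min_{\mathcal S}f_\zeta .\tag{9}$$
Now $\varphi(w,0)=f_\zeta(w)$, and $\varphi$ increases strictly in $V$. So it suffices to prove $w\in\mathcal S$. Clearly $0\le w\le\max\mathcal S$.

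**Step 2: $w$ is not below $\mathcal S$.** Suppose $w<s_-=\min\mathcal S$. Since $w^2+V_i\ge s_-^2$,
$$\varphi(w,V_i)\ge-br^2w+\tilde g(k^2+2kbrw+b^2r^2s_-^2).$$
For $w\ge0$, the derivative of the right side is less than $-br^2+2kbr\,g'(k^2)=0$. So $\varphi(w,V_i)>f_\zeta(s_-)$, which contradicts (9).

**Step 3: $w$ is not in a gap of $\mathcal S$.** Suppose $s_-<w<s_+$, where $s_\pm\in\mathcal S$ and $(s_-,s_+)\cap\mathcal S=\emptyset$. We use the argument behind the Temple–Kato eigenvalue bounds.

Consider the spectral measure of $\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$ at the vector $(e,e)/\sqrt2$. Any limit of these measures is supported on $\mathcal S\cup(-\mathcal S)$, and has mean $w$ and variance $(V_1+V_2)/2$. The polynomial $(z-s_-)(z-s_+)$ is nonnegative on this support. Integrating it gives
$$V_1+V_2\ge2(s_+-w)(w-s_-).$$

Let $\ell=k+brw$, $\ell_\pm=k+brs_\pm$ and $U=(\ell_+-\ell)(\ell-\ell_-)$. Since $\tilde g$ is concave and increasing,
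$$\tilde g(\ell^2+b^2r^2V_1)+\tilde g(\ell^2+b^2r^2V_2)\ge\tilde g(\ell^2)+\tilde g(\ell^2+2U).$$
Both $\ell^2$ and $\ell^2+2U$ lie in $(\ell_-^2,\ell_+^2)$, because $2(\ell-\ell_-)<\ell_++\ell$. If $w=\vartheta s_++(1-\vartheta)s_-$, their average is $\ell^2+U=\vartheta\ell_+^2+(1-\vartheta)\ell_-^2$.

On this interval $\tilde g$ lies strictly above its chord. Therefore
$$\varphi(w,V_1)+\varphi(w,V_2)>2\vartheta f_\zeta(s_+)+2(1-\vartheta)f_\zeta(s_-),$$
which contradicts (9). ∎

#### B.4.2 Auxiliary Theorem Part 2

**Theorem S2.** *In the regime of Section 3.5, write $\zeta_S=\|S\|_F^2/d$. Uniformly in $S$, the minimum of $\mathcal L/d$ over pairings equals*
$$\begin{aligned}&-2br_xr_yw-2b\sqrt{(1-r_x^2)(1-r_y^2)}\;\frac{\|S\|_*}{d}-g(k_x^2)-g(k_y^2)\\&+g\big((k_y+br_xw)^2+b^2r_x^2\|p\|^2+b^2(1-r_x^2)\zeta_S\big)\\&+g\big((k_x+br_yw)^2+b^2r_y^2\|p'\|^2+b^2(1-r_y^2)\zeta_S\big)+o(1).\end{aligned}$$

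*Proof.* **Step 1: the partition terms.** The first partition term is $\mathbb EG(\|\kappa_ye+\beta S^\top u\|)-G(\kappa_y)$, and $t\to r_x$ in $L^2$. For $\|z\|\le1$, we have $\mathbb E(z\cdot\xi)^2\le1/n$. For $0\preceq N\preceq I$, the form $\xi^\top N\xi$ has mean $\operatorname{tr}N/n$ and variance at most $2/n$.

Expanding the square, the bounded variable $\|\kappa_ye+\beta S^\top u\|^2/d^2$ differs from the argument of $g$ in the second line by $o(1)$ in probability, uniformly in $S$. By Lemma 1(b), $G(d\sqrt z)/d\to g(z)$ uniformly on bounded sets. The other partition term is symmetric.

**Step 2: the pairing term.** The covariance matrices of $u$ and $v$ have operator norms $H(\kappa_x)$ and $H(\kappa_y)$. As in (2), every pairing satisfies
$$\mathbb E[u^\top Sv]\le A(\kappa_x)A(\kappa_y)w+\sqrt{H(\kappa_x)H(\kappa_y)}\,\|S\|_* .$$
Here $dH(\kappa_x)\to1-r_x^2$, and similarly for $y$.

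For the reverse bound, take $u=(t,R\xi)$ and $v=(t',R'\xi)$, with $t,t',\xi$ independent. Then
$$\mathbb E[u^\top Sv]=A(\kappa_x)A(\kappa_y)w+\mathbb ER\;\mathbb ER'\,\frac{\operatorname{tr}T}{n}.$$
Since $\operatorname{tr}T\ge\|S\|_*-2$, the two bounds agree up to $o(1)$. ∎

#### B.4.3 Proof of Corollary 1

Appendix B.2 shows that $f_1$ has its minimum at $\cos\phi_\infty\in(0,1)$. Strict convexity gives $\phi_\infty<\phi_c$. As $b\to\infty$,
$$f_1(s)/b\to\sqrt{1-r^2+r^2s^2}-r^2s .$$
The limit is strictly decreasing on $[0,1]$, so $\phi_c\to0$.

For hyperplanes, the singular values of $S$ are $1,\dots,1,\cos\gamma_d$. Thus $\zeta_S\to1$ and $\|S\|_*/d\to1$. Along any subsequence with $\cos\gamma_d\to s'$, Theorem 4 applies with $\mathcal S=\{s',1\}$. By Theorem S2, the optimal value of $\mathcal L/d$ tends to $2\min_{\mathcal S}f_1$ plus a constant independent of $s'$.

Comparing all permitted angles, every limit point of $\cos\Delta_\theta$ minimizes $f_1$ over $[0,\cos\phi_{\min}]\cup\{1\}$. By strict convexity, this minimizer is $\cos\phi_\infty$, $\cos\phi_{\min}$ or $1$ in the three respective cases. ∎

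### B.5 Details of Theorem 5

**Step 1: the minimizer is interior.** The function $f_{xy}$ is strictly convex, because $\theta\mapsto g(\|\theta\|^2)$ is. Put
$$N(m)=\frac m{\alpha(m)}=\frac12+\sqrt{\frac14+m^2}.$$
This function is increasing, with slope less than one. Define
$$m_y=\sqrt{(k_y+br_xs)^2+b^2(1-r_x^2)},\qquad \bar M_y=\frac{k_y+br_xs}{N(m_y)},$$
and define $m_x,\bar M_x$ symmetrically. Then
$$f_{xy}'(s)/b=r_x(\bar M_y-r_y)+r_y(\bar M_x-r_x).$$

At $s=0$, we have $m_y>k_y$, so $\bar M_y<r_y$. Likewise $\bar M_x<r_x$. Hence $f'_{xy}(0)<0$.

At $s=1$, we have $m_y\le k_y+b$, so $N(m_y)<N(k_y)+b$. Since $k_y=r_yN(k_y)$, this gives
$$\bar M_y-r_y>\lambda_y(r_x-r_y),\qquad\lambda_y=\frac{b}{N(k_y)+b}.$$
Together with the symmetric inequality,
$$f_{xy}'(1)/b>(r_x-r_y)(r_x\lambda_y-r_y\lambda_x)\ge0 .$$
The last inequality holds because $r_x\ge r_y$ exactly when $\lambda_y\ge\lambda_x$. So $0<s_{xy}<1$.

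**Step 2: convergence.** Apply Theorem S2 to hyperplanes. Up to a constant and a uniform $o(1)$, the minimum of $\mathcal L/d$ over pairings is a continuous function of $(w,\|p\|^2,\|p'\|^2)\in[0,1]^3$. This function increases strictly in its last two arguments, and equals $f_{xy}(w)$ when they vanish.

Its unique minimizer is therefore $(s_{xy},0,0)$. That point is attained by $S=S_{s_{xy}}$, which satisfies the angle constraint. Hence every sequence of minimizers has $w\to s_{xy}$ and $\|p\|+\|p'\|\to0$. ∎
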